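\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\def\R{\mathbb{R}}
\def\bx{\mathbf{x}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Len}{Len}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Transport Approximation by Curves with Free Weights:\\
Local Minimizers Are Rate-Optimal for Positive Lipschitz Densities on Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local minimizers of the $W_2$ distance between a density and the measures carried by a curve of length at most $L$, the distribution of mass along the curve being free. This is also the length-constrained principal curve problem. For a positive Lipschitz density on a convex body of $\R^d$, $d\geq 2$, we prove that \emph{every} local minimizer has error at most $CL^{-1/(d-1)}$. It is therefore within a constant factor of the global minimum, uniformly in $L\geq 1$. In dimensions $2$ and $3$, the same bound holds for the largest distance to the curve, and the density only needs to have bounded variation and to lie between two positive constants. We also treat length penalization and polygons with short edges. Finally, we show that with equal weights and a bound on each edge, rough densities can have local minimizers whose error does not tend to zero.
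\end{abstract}

\section{Introduction}

This paper is about the approximation of a probability measure $\mu$, with density $\rho$ on a domain $\Omega\subset\R^d$, by a measure carried by a single curve. Such approximations are used in rendering, path planning and sampling \cite{GKLW}, and in statistics under the name of principal curves \cite{HS,KKLZ}. For a curve $\gamma$ with image $\Gamma$, the best choice of weights sends each point to its nearest neighbor in $\Gamma$. The resulting error is
\[
 e(\gamma)=\min_{\supp\nu\subset\Gamma}W_2(\nu,\mu)=\Big(\int_\Omega\dist(y,\Gamma)^2\,d\mu(y)\Big)^{1/2},
\]
and the best approximation problem with a length budget $L$ is
\begin{equation}\label{eq:main}
 \min_{\Len(\gamma)\leq L}F(\gamma),\qquad F(\gamma)=\tfrac12e(\gamma)^2.
\end{equation}

The problem is nonconvex and is solved in practice by descent methods, from which one can expect a local minimizer at best. A long curve can be folded in many ways, and a poor folding could conceivably trap most of its length in a small part of $\Omega$. We prove that, for positive Lipschitz densities on convex bodies, no locally optimal folding loses more than a constant factor.

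\subsection{Contributions}

In all the results below, $\Omega$ is a convex body, $\rho$ lies between two positive constants, and $L\geq1$.
\begin{itemize}
 \item If $\rho$ is Lipschitz, every local minimizer of \eqref{eq:main} has error $O(L^{-1/(d-1)})$, which is the optimal order, in every dimension $d\geq2$. If $\rho$ is only measurable, the error is still $O(L^{-1/d})$ (Theorem~\ref{thm:main}).
 \item If $d\in\{2,3\}$ and $\rho$ has bounded variation, every local minimizer passes within $O(L^{-1/(d-1)})$ of every point of $\Omega$ (Theorem~\ref{thm:sup}). This covers images with edges.
 \item The constant-factor guarantee for Lipschitz densities extends to nonconstant local minimizers of the length-penalized problem (Corollary~\ref{cor:pen}). The bounds of Theorem~\ref{thm:main} extend to discrete curves with a total length constraint, up to a term depending on the longest edge (Theorem~\ref{thm:discrete}).
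 \item For discrete curves with equal weights and a bound on each edge, we construct rough densities with strict local minimizers whose error stays above $1/8$ as the length grows (Proposition~\ref{prop:counter}).
\end{itemize}
Constraints on acceleration or curvature are not treated.

\subsection{Related works}

\subsubsection{Globally optimal curves}

\paragraph{Projections on measure sets}
Approximation by structured measures was formulated in general terms by Chauffert, Ciuciu, Kahn and Weiss \cite{CCKW}. De Gournay, Kahn, Lebrat and Weiss \cite{GKLW} developed it for the $W_2$ distance, with equal or free weights, and this is our starting point. Problem \eqref{eq:main} is the continuous form of their model with free weights and bounded speed. Their convergence analysis is local, and they point out that it does not control the quality of the local minimum reached. Approximation rates for discrepancies are proved in \cite{EGNS}.

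\paragraph{Principal curves and average distance}
The length-constrained definition of principal curves is due to K\'egl, Krzy\.zak, Linder and Zeger \cite{KKLZ}. Delattre and Fischer \cite{DF} derived the Euler--Lagrange equation and the regularity of its minimizers, and Lu and Slep\v{c}ev \cite{LS} studied the penalized version. For the related problem on connected sets \cite{BOS}, Mosconi and Tilli \cite{MT} determined the large-length asymptotics of global minimizers. Such asymptotics rest on comparison with distant competitors, which a local minimizer does not allow.

\subsubsection{Critical points and local minimizers}

\paragraph{Curves}
Duchamp and Stuetzle \cite{DS} showed that smooth self-consistent plane curves are saddle points of $F$ when the length is free. Kirov and Slep\v{c}ev \cite{KS} computed the stability threshold of a straight line in the penalized problem, and allowed several curves in order to ease the difficulties caused by local minima. The idea that oscillations destabilize a curve under low tension comes from these works. To our knowledge, no error bound tending to zero with $1/L$ was known for arbitrary local minimizers of \eqref{eq:main}, even for the uniform density on a square.

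\paragraph{Point clouds}
M\'erigot, Santambrogio and Sarrazin \cite{MSS} bounded the error after a Lloyd step from a well separated cloud, and exhibited critical points with large error. Convergence of Lloyd's iterates to a critical point is studied in \cite{PCP}, and the local minima of $k$-means for separated mixtures in \cite{QZC}. Second derivatives of these energies are given by integrals over the interfaces between cells \cite{DFG,GKL}. Proposition~\ref{prop:second} is a substitute for such formulas that requires no regularity of the cells.

\subsection{Paper outline}

Section~\ref{sec:framework} states the main results. Section~\ref{sec:optimality} derives the optimality conditions, and Section~\ref{sec:holes} uses them to bound the error by the tension of the curve. Section~\ref{sec:tension} bounds the tension by the length and completes the proofs. Section~\ref{sec:links} deals with the penalized and discrete models.

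\section{The variational framework}\label{sec:framework}

\subsection{Setting}

\begin{assumption}\label{ass}\
\begin{itemize}
 \item $\Omega\subset\R^d$, $d\geq2$, is compact and convex with nonempty interior.
 \item $\mu$ is a probability measure on $\Omega$ whose density satisfies $0<\rho_-\leq\rho\leq\rho_+<\infty$.
\end{itemize}
\end{assumption}

We set $R=\diam\Omega$ and choose the origin so that $B(0,r_0)\subset\Omega$ with $r_0>0$. The symbol $|\cdot|$ denotes both the Euclidean norm and the Lebesgue measure. Unless stated otherwise, constants depend only on $\Omega$, $\rho_-$ and $\rho_+$. The constants $C$ and $c$ may change from line to line.

A curve is a Lipschitz map $\gamma:[0,1]\to\R^d$. It may cross or retrace itself, and $\Len(\gamma)=\int_0^1|\gamma'|$.

\begin{definition}[Local minimizer]\label{def:loc}
A curve $\gamma$ of length at most $L$ is a local minimizer of \eqref{eq:main} if there is $\eta>0$ such that $F(\tilde\gamma)\geq F(\gamma)$ whenever $\Len(\tilde\gamma)\leq L$ and $\|\tilde\gamma-\gamma\|_\infty+\|\tilde\gamma'-\gamma'\|_\infty\leq\eta$.
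\end{definition}

None of our bounds depends on $\eta$. Local minimizers for the uniform norm clearly satisfy the definition.

\begin{remark}[Bounded speed]
Let $\gamma$ be a local minimizer, for the uniform norm, among the curves with values in $\Omega$ and speed at most $L$. Then it also satisfies Definition~\ref{def:loc}. Indeed, given $\tilde\gamma$ as above, choose $\beta\in[0,L]$ so that $g=\max(|\tilde\gamma'|,\beta)$ has integral $L$. Since $g\leq L+\eta$, the time change $t\mapsto L^{-1}\int_0^tg$ is within $\eta/L$ of the identity, and it gives $\tilde\gamma$ speed at most $L$. Projecting on $\Omega$ then increases neither the speed, nor $F$, nor the uniform distance to $\gamma$.
\end{remark}

\subsection{Main results}

A curve of length at most $L$ is covered by at most $1+L/r$ balls of radius $r$, so its $r$-neighborhood has mass at most $C(r^d+Lr^{d-1})$. Taking for $r$ a small multiple of $L^{-1/(d-1)}$ gives the classical bound
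\begin{equation}\label{eq:lower}
 e^*(L):=\inf_{\Len(\gamma)\leq L}e(\gamma)\geq cL^{-1/(d-1)}\qquad(L\geq1).
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, suppose that $|\rho(x)-\rho(y)|\leq H|x-y|^\alpha$ for $x\neq y$ in $\Omega$, with $\alpha\in[0,1]$. (For $\alpha=0$ this is no restriction.) There is a constant $C=C(\Omega,\rho_\pm,H,\alpha)$ such that, for all $L\geq1$, every local minimizer $\gamma$ of \eqref{eq:main} has length $L$ and satisfies
\[
 e(\gamma)\leq CL^{-1/(d-\alpha)}.
\]
In particular, if $\rho$ is Lipschitz, then $e(\gamma)\leq C'e^*(L)$ with $C'$ independent of $L$ and $\gamma$.
\end{theorem}

\begin{theorem}\label{thm:sup}
Under Assumption~\ref{ass}, suppose that $d\in\{2,3\}$ and that $\rho$, extended by zero to $\R^d$, has total variation at most $H$. There is a constant $C=C(\Omega,\rho_\pm,H)$ such that, for all $L\geq1$, every local minimizer $\gamma$ of \eqref{eq:main} satisfies
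\[
 e(\gamma)\leq\max_{y\in\Omega}\dist(y,\Gamma)\leq CL^{-1/(d-1)}.
\]
\end{theorem}

\subsection{Overall strategy}

The proofs are organized around the Lagrange multiplier $\lambda$ of the length constraint, which we call the tension.
\begin{description}
 \item[Variation step:] We derive a second order inequality that holds without any regularity of $\gamma$.
 \item[Hole step:] Near an empty ball of radius much larger than $\lambda^{1/(d+1)}$, we cut the curve into pieces and move them independently. Stability limits the number of such balls, and this gives $e(\gamma)\leq C\lambda^{1/(d+1)}$.
 \item[Tension step:] Dilating the curve bounds $\lambda L$ by $e(\gamma)^2$ and a boundary term, which we control by a localized version of the hole step. For Lipschitz densities this gives $\lambda L\leq C\lambda^{2/(d+1)}$.
\end{description}

\section{Optimality conditions: the variation step}\label{sec:optimality}

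In Sections~\ref{sec:optimality} to~\ref{sec:tension}, Assumption~\ref{ass} holds and $\gamma$ is a local minimizer of \eqref{eq:main} for some $L>0$. It is not constant, because extending a point into a short segment directed at another interior point of $\Omega$ decreases $F$. We reparameterize it by arc length on $[0,\ell]$, with $0<\ell\leq L$. Small Lipschitz perturbations of this parameterization induce small Lipschitz perturbations of the original one.

For $y\in\R^d$, define
\[
 D(y)=\dist(y,\Gamma),\quad t(y)=\min\{t:|y-\gamma(t)|=D(y)\},\quad p(y)=\gamma(t(y)),\quad u(y)=y-p(y).
\]
The map $t$ is lower semicontinuous, hence Borel. The \emph{cell} of a Borel set $I\subset[0,\ell]$ is
\[
 \cC(I)=\{y\in\Omega:t(y)\in I\}.
\]
The function $\Phi(y)=\frac12|y|^2-\frac12D(y)^2=\max_t\big(y\cdot\gamma(t)-\frac12|\gamma(t)|^2\big)$ is convex, and $p(y)\in\partial\Phi(y)$. Hence $p=\nabla\Phi$ and $u=\nabla(D^2/2)$ almost everywhere, and
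\[
 M(y,z):=z\cdot\big(p(y+z)-p(y)\big)\geq0\qquad\text{for all }y,z.
\]
For a Lipschitz map $v:[0,\ell]\to\R^d$, set
\[
 \cF(v)=\int u\cdot(v\circ t)\,d\mu,\qquad\cL(v)=\int_0^\ell\gamma'\cdot v'.
\]
Keeping the assignment $y\mapsto t(y)$ fixed, and using $|z|\leq(1+|z|^2)/2$, we get
\begin{equation}\label{eq:expand}
 F(\gamma+v)\leq F(\gamma)-\cF(v)+\frac12\int|v\circ t|^2d\mu,\qquad
 \Len(\gamma+v)\leq\ell+\cL(v)+\frac12\int_0^\ell|v'|^2.
\end{equation}
Finally, let $\Pi_K$ be the projector on a nonempty closed convex set $K$, and let $Z_K=\mathrm{Id}-\Pi_K$. The standard inequality $|Z_K(x)-Z_K(x')|^2\leq(Z_K(x)-Z_K(x'))\cdot(x-x')$ gives
\begin{equation}\label{eq:firm}
 \int_0^\ell|(Z_K\circ\gamma)'|^2\leq\cL(Z_K\circ\gamma).
\end{equation}

\subsection{First order}

The following identity is a form of the Euler--Lagrange equation of \cite{DF}. We include the proof, since we need it for local minimizers and for our particular selection $t$.

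\begin{proposition}\label{prop:first}
There is $\lambda\geq0$ such that
\begin{equation}\label{eq:EL}
 \cF(v)=\lambda\cL(v)\qquad\text{for all Lipschitz }v,
\end{equation}
and $\lambda=0$ if $\ell<L$. Moreover $p(y)\in\Omega$ for almost every $y\in\Omega$, so that $D\leq R$ on $\Omega$.
\end{proposition}

\begin{proof}
If $\cL(v)<0$, then $\gamma+\eps v$ is admissible for small $\eps>0$, and \eqref{eq:expand} forces $\cF(v)\leq0$. Since $\cL(\gamma)=\ell>0$, we may apply this to $\pm v-\eta\gamma$ with $v\in\ker\cL$ and $\eta>0$. Thus $\cF$ vanishes on $\ker\cL$, and \eqref{eq:EL} holds with $\lambda=\cF(\gamma)/\ell\geq0$. If $\ell<L$, all directions are admissible and $\cF=0$.

For $y\in\Omega$ and any $x$, we have $(y-x)\cdot Z_\Omega(x)\leq-|Z_\Omega(x)|^2$. By \eqref{eq:firm} and \eqref{eq:EL},
\[
 0\leq\cF(Z_\Omega\circ\gamma)\leq-\int\dist(p(y),\Omega)^2d\mu(y),
\]
which proves the last claim.
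\end{proof}

\begin{remark}[First order is not enough]
Let $\mu$ be uniform on $[-\frac12,\frac12]^3$, and let $\gamma$ be optimal among the curves of length at most $L$ in the horizontal midplane. Then \eqref{eq:EL} holds for horizontal $v$ by optimality, and both sides vanish for vertical $v$ by symmetry. Yet $e(\gamma)^2\geq1/12$ for every $L$.
\end{remark}

\subsection{Second order}

The first inequality in \eqref{eq:expand} ignores what is gained when points switch to another part of the curve. We now bound this gain from below. For a scalar or vector Lipschitz function $v$, let
\[
 Q(v)=\int|v\circ t|^2d\mu+\lambda\int_0^\ell|v'|^2.
\]
For vector-valued $v$, let
\[
 J_v(y,z)=u(y+z)\cdot v(t(y+z))-u(y)\cdot v(t(y))-\int_0^1z\cdot v(t(y+sz))\,ds.
\]

\begin{proposition}\label{prop:second}
If $\cL(v)=0$, then for every $z\in\R^d$,
\begin{equation}\label{eq:second}
 \rho_-\int_{\Omega\cap(\Omega-z)}\frac{J_v(y,z)^2}{M(y,z)}\,dy\leq Q(v),
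\end{equation}
where $0/0=0$ and $J^2/0=+\infty$ for $J\neq0$.
\end{proposition}

\begin{proof}
\emph{Upper bound on the gain.} Fix $\beta>\frac1{2\ell}\int|v'|^2$. Let $v^\eps=v-\eps\beta\gamma$ and $\gamma_\eps=\gamma+\eps v^\eps$, with image $\Gamma_\eps$. By \eqref{eq:expand}, $\Len(\gamma_\eps)\leq\ell$ for small $\eps>0$, so $F(\gamma_\eps)\geq F(\gamma)$. Define
\[
 g_\eps(y)=\tfrac12|u(y)-\eps v^\eps(t(y))|^2-\tfrac12\dist(y,\Gamma_\eps)^2\geq0.
\]
Since $\cF(v^\eps)=-\eps\beta\lambda\ell$, we obtain
\begin{equation}\label{eq:gainup}
 \rho_-\int_\Omega g_\eps\,dy\leq\int g_\eps\,d\mu\leq\eps^2\Big(\beta\lambda\ell+\frac12\int|v^\eps\circ t|^2d\mu\Big).
\end{equation}

\emph{Lower bound along a segment.} Fix $z\neq0$. For given $y$, write $y_s=y+sz$, $u_s=u(y_s)$, $v_s=v(t(y_s))$, $v^\eps_s=v^\eps(t(y_s))$ and $f(s)=\frac12|u_s|^2$. The function $f$ is locally Lipschitz. It is touched from above at $s$ by $s'\mapsto\frac12|y_{s'}-p(y_s)|^2$, so $f'(s)=u_s\cdot z$ for almost every $s$. By Fubini's theorem, for almost every $y$, both $0$ and $1$ are Lebesgue points of $s\mapsto u_s$ and of $s\mapsto u_s\cdot v_s$. Fix such a $y$ and a number $\zeta\in\R$. Assigning to $y_s$ the parameter $t(y_{s+\eps\zeta})$ gives
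\[
 \int_0^1g_\eps(y_s)\,ds\geq\frac12\int_0^1|u_s-\eps v_s^\eps|^2ds-\frac12\int_{\eps\zeta}^{1+\eps\zeta}|u_s-\eps\zeta z-\eps v_s^\eps|^2ds.
\]
Split the last integral as $\int_0^1+\int_1^{1+\eps\zeta}-\int_0^{\eps\zeta}$. The two integrals over $[0,1]$ together contribute
\[
 \eps\zeta\big(f(1)-f(0)\big)-\eps^2\zeta\int_0^1z\cdot v_s\,ds-\tfrac12\eps^2\zeta^2|z|^2+O(\eps^3).
\]
For $i\in\{0,1\}$, the Lebesgue point property gives
\[
 \frac12\int_i^{i+\eps\zeta}|u_s-\eps\zeta z-\eps v_s^\eps|^2ds=\eps\zeta f(i)-\tfrac12\eps^2\zeta^2\,u_i\cdot z-\eps^2\zeta\,u_i\cdot v_i+o(\eps^2).
\]
The terms of order $\eps$ cancel, and $|z|^2-(u_1-u_0)\cdot z=M(y,z)$. As $\zeta$ is arbitrary,
\[
 \liminf_{\eps\downarrow0}\frac1{\eps^2}\int_0^1g_\eps(y+sz)\,ds\geq\sup_{\zeta\in\R}\Big(\zeta J_v(y,z)-\frac{\zeta^2}2M(y,z)\Big)=\frac{J_v(y,z)^2}{2M(y,z)}.
\]

\emph{Conclusion.} By convexity of $\Omega$, we have $\int_{\Omega\cap(\Omega-z)}g_\eps(y+sz)\,dy\leq\int_\Omega g_\eps\,dy$ for $s\in[0,1]$. Apply Fatou's lemma and \eqref{eq:gainup}, then let $\beta$ decrease to $\frac1{2\ell}\int|v'|^2$.
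\end{proof}

\subsection{Moving many pieces at once}

We will use \eqref{eq:second}, summed over many test functions, in the following form. The eight exceptional indices account for the constraint $\cL(v)=0$. Let $\overline M(y,a)$ denote the average of $M(y,z)$ over $z\in B(0,a)$.

\begin{proposition}\label{prop:pieces}
Let $\phi_1,\dots,\phi_k:[0,\ell]\to[0,1]$ be Lipschitz, with $\sum_n\phi_n\leq1$ and at most two of them nonzero at each point. Set $U_n=\cC(\{\phi_n>0\})$. Let $0<a\leq h/8$, let $M_0>0$, and let $S$ be a measurable set such that every $y\in S$ satisfies:
\begin{enumerate}
 \item[(i)] $B(y,a)\subset\Omega$, $D(y)\geq h/2$ and $\overline M(y,a)\leq M_0$;
 \item[(ii)] $\sum_n\phi_n(t(y))=1$;
 \item[(iii)] $|U_n\cap B(y,a)|\leq\frac1{20}|B(y,a)|$ for every $n$.
\end{enumerate}
Then there is a set $\mathcal N$ of at most eight indices such that
\[
 \Big|S\setminus\bigcup_{n\in\mathcal N}U_n\Big|\leq C\,\frac{M_0}{h^2}\sum_nQ(\phi_n).
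\]
\end{proposition}

\begin{proof}
For $\sigma\in(\R^d)^k$, let $v_\sigma=\sum_n\phi_n\sigma_n$. Choose a unit vector $q\in(\R^d)^k$ such that $\cL(v_\sigma)=0$ for $\sigma\perp q$, and let $\mathcal N=\{n:|q_n|^2>1/8\}$. We have $J_{v_\sigma}(y,z)=\langle X-X',\sigma\rangle$, where
\[
 X_n=\phi_n(t(y+z))\,u(y+z)-\phi_n(t(y))\,u(y),\qquad X'_n=z\int_0^1\phi_n(t(y+sz))\,ds.
\]
Note that $|X'|\leq|z|$. Sum \eqref{eq:second} over an orthonormal basis of $q^\perp$. The form $\sigma\mapsto Q(v_\sigma)$ is nonnegative, so its trace on $q^\perp$ is at most its full trace. Thus
\begin{equation}\label{eq:trace}
 \rho_-\int_S\frac{\dist(X-X',\R q)^2}{M(y,z)}\,dy\leq d\sum_nQ(\phi_n)\qquad(|z|<a).
\end{equation}

Fix $y\in S\setminus\bigcup_{n\in\mathcal N}U_n$. Call $z\in B(0,a)$ good if $y+z$ avoids every $U_n$ such that $n\in\mathcal N$ or $y\in U_n$. There are at most ten such sets, so by (iii) the good $z$ fill at least half of the ball.

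For a good $z$, the two terms of $X$ are supported on disjoint sets of indices, and (i) and (ii) give $|X|^2\geq D(y)^2/2\geq h^2/8$. Moreover $X$ is supported on at most four indices, none of them in $\mathcal N$, so $\langle X,q\rangle^2\leq|X|^2/2$. Hence
\[
 \dist(X-X',\R q)\geq h/4-a\geq h/8.
\]
By the Cauchy--Schwarz inequality, the average of $\mathbf 1_{\{z\text{ good}\}}/M(y,z)$ over $B(0,a)$ is at least $1/(4M_0)$. Averaging \eqref{eq:trace} in $z$ proves the claim.
\end{proof}

\section{Bounding the error by the tension: the hole step}\label{sec:holes}

\subsection{Geometry of a hole}

We call a point $y_0\in\Omega$ a \emph{hole of size} $h>0$ if $h\leq D(y_0)\leq2h$. Necessarily $h\leq R$. Set $\theta=r_0/(4R)\leq1/8$.

\begin{lemma}\label{lem:hole}
For each hole $y_0$ of size $h$, there is a measurable set $G(y_0)\subset B(y_0,h/2)$, with $|G(y_0)|\geq ch^d$, such that for all $y\in G(y_0)$ and $0<a\leq\theta h$,
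\begin{equation}\label{eq:good}
 B(y,a)\subset\Omega,\qquad D(y)\geq h/2,\qquad\overline M(y,a)\leq Ca\min(a,\diam\Gamma),
\end{equation}
and, for every Borel set $I\subset[0,\ell]$,
\begin{equation}\label{eq:rays}
 |\cC(I)\cap B(y,a)|\leq C\,\frac ah\,|\cC(I)\cap B(y_0,2h)|.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of the set.} Contract $\Omega$ towards $y_0$ by the factor $h/(2R)$. This shows that $\Omega\cap B(y_0,h/2)$ contains a ball of radius $2\theta h$. Let $B_0$ be the concentric ball of radius $\theta h$. Its points satisfy the first two conditions in \eqref{eq:good}.

The distribution $\omega=\Delta\Phi=d-\operatorname{div}u$ is a nonnegative measure. Since $|u|\leq4h$ on $B(y_0,2h)$, testing it against a cutoff gives $\omega(B(y_0,h))\leq Ch^d$. By symmetry and integration by parts,
\[
 \int_{B(0,a)}M(y,z)\,dz=\int_{B(0,a)}z\cdot\nabla\Phi(y+z)\,dz=\frac12\int\big(a^2-|x-y|^2\big)_+\,d\omega(x)\leq\frac{a^2}2\,\omega(B(y,a)).
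\]
By the weak-type Hardy--Littlewood maximal inequality, the set of $y\in B_0$ such that $\omega(B(y,a))>K|B(y,a)|$ for some $a\leq\theta h$ has volume at most $Ch^d/K$. Choose the constant $K$ so that this is at most $|B_0|/2$, and let $G(y_0)$ be the rest of $B_0$. Since also $M(y,z)\leq|z|\diam\Gamma$, we obtain \eqref{eq:good}.

\emph{Cells are unions of rays.} Let $E$ be the set of $x\in\cC(I)\cap B(y,a)$ with $p(x)\in\Omega$. It has full measure in $\cC(I)\cap B(y,a)$. For $s\in[\frac12,1)$ and $x\in E$, let $T_s(x)=sx+(1-s)p(x)$. This point lies in $\Omega\cap B(y_0,2h)$ and has $p(x)$ as its only nearest point in $\Gamma$. Hence $t(T_sx)=t(x)$ and $D(T_sx)=sD(x)$, so that
\[
 T_s(E)\subset\cC(I)\cap B(y_0,2h)\cap\{|D-sD(y)|\leq a\}.
\]
Since $M\geq0$, we have $|T_sx-T_sx'|\geq|x-x'|/2$. The set on the right therefore has volume at least $2^{-d}|E|$. These sets are disjoint for values of $s$ spaced by $5a/h$, and $[\frac12,1)$ contains at least $h/(10a)$ such values. This proves \eqref{eq:rays}.
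\end{proof}

\subsection{Short arcs have thin cells}

Estimate \eqref{eq:rays} will give condition (iii) for pieces of curve that attract little mass. However, a very short arc may attract much mass, and cutting it further would make $\int|\phi_n'|^2$ too large. For such arcs we use the first order condition and the connectedness of $\Gamma$.

\begin{lemma}\label{lem:thin}
Let $I\subset[0,\ell]$ be an interval of length at most $b$, where $0<4b\leq\diam\Gamma$, and let $\eta>0$. There is a set $N\subset\cC(I)$ such that, for every ball $B(y,a)$,
\[
 |N|\leq\frac C\eta\big(\lambda+b\,\mu(\cC(I))\big),\qquad|(\cC(I)\setminus N)\cap B(y,a)|\leq C\eta a^{d-1}.
\]
\end{lemma}

\begin{proof}
Pick $t_0\in I$. As $\Gamma$ is connected, it contains a point $x$ with $|x-\gamma(t_0)|=2b$. Let
\[
 g(y)=\sup_{t\in I}\tfrac12\big(|y-x|^2-|y-\gamma(t)|^2\big).
\]
For $y\in\cC(I)$,
\[
 g(y)=\tfrac12\big(|y-x|^2-D(y)^2\big)=u(y)\cdot(p(y)-x)+\tfrac12|p(y)-x|^2,
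\]
and this is nonnegative because $x\in\Gamma$.

Apply \eqref{eq:EL} to $v_j=\psi_j\cdot(\gamma-x)$, where the $\psi_j$ are trapezoidal functions with values in $[0,1]$ that converge everywhere to $\mathbf 1_I$. Since $|\gamma-x|\leq3b$ on $I$, we have $\limsup_j\int|v_j'|\leq7b$. Hence
\[
 \int_{\cC(I)}g\,d\mu\leq7b\lambda+\tfrac92b^2\mu(\cC(I)).
\]
Markov's inequality gives the required bound for $N=\cC(I)\cap\{g>b\eta\}$.

In the direction $\xi=(\gamma(t_0)-x)/(2b)$, each of the affine functions defining $g$ has slope $(\gamma(t)-x)\cdot\xi\geq b$. So $\{0\leq g\leq b\eta\}$ meets every line parallel to $\xi$ in a set of length at most $\eta$. Fubini's theorem gives the second bound.
\end{proof}

\subsection{Counting the holes}

Fix any $w>0$ with $\lambda\leq w^{d+1}$. The next proposition is the main estimate of the paper. We will use it with three different cutoffs $\chi$.

\begin{proposition}\label{prop:count}
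There is a constant $K_0$ with the following property. Let $h\geq K_0w$, let $Y$ be a set of holes of size $h$ at mutual distances at least $h$, and let $G=\bigcup_{y_0\in Y}G(y_0)$. Let $\chi:[0,\ell]\to[0,1]$ be Lipschitz, with $\chi\circ t=1$ on at least half of $G$ in volume. Then
\begin{equation}\label{eq:count}
 \#Y\cdot h^d\leq C\Big(\frac wh\Big)^{2+2/d}\Big(\mu_\chi+\lambda\int_0^\ell|\chi'|^2\Big),
\end{equation}
where $\mu_\chi=\mu\{y:\dist(t(y),\supp\chi)\leq h\}$.
\end{proposition}

\begin{proof}
We will choose a small constant $\kappa\in(0,1)$, then a large constant $K\geq1$, and finally $K_0$. Until that point, $C$ and $c$ do not depend on them. Set $V=\#Y\cdot h^d$ and
\[
 a=Kw\Big(\frac wh\Big)^{1/d},\qquad b=\frac{a^2}{h^2}\min(a,\diam\Gamma),\qquad m=\kappa a^{d-1}h.
\]
We take $K_0$ large enough that $a\leq\theta h$. Then $4b\leq\min(h,\diam\Gamma)$, and
\begin{equation}\label{eq:param}
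 \frac\lambda{am}\leq\frac1{\kappa K^d},\qquad\frac ba\leq\frac{a^2}{h^2}=K^2\Big(\frac wh\Big)^{2+2/d}.
\end{equation}

\emph{Cutting the curve.} Define a measure on $[0,\ell]$, of total mass at most $CV$, by
\[
 \nu(I)=\Big|\cC(I)\cap\bigcup_{y_0\in Y}B(y_0,2h)\Big|.
\]
Partition $[0,\ell]$ into consecutive intervals $I_1,I_2,\dots$ of equal length in $[b/2,b]$, where $I_j$ has endpoints $s_{j-1}<s_j$. Give the node $s_j$ the label $\lfloor\nu(I_1\cup\dots\cup I_j)/m\rfloor$, and give $s_0$ the label $0$. For each label $n$ that occurs, let $\psi_n$ be the piecewise affine function equal to $1$ at the nodes with label $n$ and to $0$ at the other nodes.

The $\psi_n$ sum to $1$, and at most two are nonzero at each point. The label changes at most $CV/m$ times, so $\sum_n\int|\psi_n'|^2\leq CV/(mb)$. The functions $\phi_n=\chi\psi_n$ therefore satisfy
\begin{equation}\label{eq:cost}
 \sum_nQ(\phi_n)\leq\mu_\chi+2\lambda\int|\chi'|^2+C\,\frac{\lambda V}{mb}.
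\end{equation}

\emph{The cells of the pieces have low density.} Call $I_j$ heavy if it meets $\supp\chi$ and $\nu(I_j)\geq m$. There are at most $CV/m$ heavy intervals, and their cells have total mass at most $\mu_\chi$. Apply Lemma~\ref{lem:thin} to each of them with $\eta=\kappa a$, and let $N$ be the union of the exceptional sets. By \eqref{eq:param},
\begin{equation}\label{eq:N}
 |N|\leq\frac C{\kappa a}\Big(\frac{\lambda V}m+b\mu_\chi\Big)\leq\frac{CV}{\kappa^2K^d}+\frac C\kappa\,\frac{a^2}{h^2}\,\mu_\chi.
\end{equation}
The set $\{\psi_n>0\}$ is covered by the intervals whose two nodes have label $n$, which have total $\nu$-measure less than $m$, and by at most two further intervals. Hence $\{\phi_n>0\}$ is covered by a set of $\nu$-measure at most $3m$ and at most two heavy intervals. With $U_n=\cC(\{\phi_n>0\})$, estimate \eqref{eq:rays} and Lemma~\ref{lem:thin} give
\[
 |(U_n\setminus N)\cap B(y,a)|\leq C\,\frac ah\,m+C\kappa a^d\leq C\kappa a^d\qquad(y\in G).
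\]
Let
\[
 S=\big\{y\in G:\chi(t(y))=1,\ |N\cap B(y,a)|\leq\kappa|B(y,a)|\big\}.
\]
The sets $G(y_0)$ are disjoint, so $|G|\geq cV$. By Fubini's theorem and Markov's inequality, $|S|\geq cV-|N|/\kappa$.

For $y\in S$, we have $|U_n\cap B(y,a)|\leq C\kappa a^d$. This is condition (iii) of Proposition~\ref{prop:pieces} when $\kappa$ is small. Moreover, a maximal $a$-separated subset of $S$ has at most $CV/a^d$ points, and the balls of radius $a$ around them cover $S$. Hence $|S\cap U_n|\leq C\kappa V$ for every $n$.

\emph{Conclusion.} By \eqref{eq:good}, Proposition~\ref{prop:pieces} applies with $M_0/h^2=Cb/a$. Together with \eqref{eq:param}, \eqref{eq:cost} and \eqref{eq:N}, it yields
\[
 cV\leq\frac{|N|}\kappa+C\kappa V+C\,\frac ba\sum_nQ(\phi_n)
 \leq C\Big(\kappa+\frac1{\kappa^3K^d}\Big)V+\frac C{\kappa^2}\,\frac{a^2}{h^2}\Big(\mu_\chi+\lambda\int|\chi'|^2\Big).
\]
Choose $\kappa$, and then $K$, so that the first term on the right is at most $cV/2$.
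\end{proof}

\begin{corollary}\label{cor:bulk}
We have $e(\gamma)\leq Cw$. Consequently $\lambda>0$, $\ell=L$ and $e(\gamma)\leq C\lambda^{1/(d+1)}$.
\end{corollary}

\begin{proof}
Take $\chi=1$ and a maximal $h$-separated set $Y$ of holes of size $h$. For $h\geq K_0w$, this gives
\[
 |\Omega\cap\{h\leq D\leq2h\}|\leq C(w/h)^{2+2/d}.
\]
Summing over $h=2^jK_0w$, we find $e(\gamma)^2\leq K_0^2w^2+Cw^2\sum_{j\geq0}2^{-2j/d}\leq Cw^2$.

If $\lambda=0$, then $w$ is arbitrary and $e(\gamma)=0$. This is impossible, because $\Gamma$ is closed and Lebesgue negligible. So $\lambda>0$, and $\ell=L$ by Proposition~\ref{prop:first}.
\end{proof}

\section{Bounding the tension by the length: the tension step}\label{sec:tension}

In this section $w=\lambda^{1/(d+1)}$. As in identities of Pohozaev type, we test \eqref{eq:EL} with the dilation $v=\gamma$. Since $u\cdot p=u\cdot y-D^2$, this gives
\begin{equation}\label{eq:virial}
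 w^{d+1}L=\int u\cdot p\,d\mu\leq\int_\Omega\nabla\Big(\frac{D^2}2\Big)\cdot y\,\rho(y)\,dy.
\end{equation}
Integrating by parts produces the integral of $D^2$ over $\partial\Omega$, which Corollary~\ref{cor:bulk} does not control. We estimate it first.

\subsection{Holes near the boundary}

\begin{proposition}\label{prop:boundary}
With $\mathbf n$ the outer unit normal, $\int_{\partial\Omega}D(x)^2\,x\cdot\mathbf n(x)\,d\mathcal H^{d-1}(x)\leq Cw^2$.
\end{proposition}

\begin{proof}
Let $\delta(x)=\dist(x,\R^d\setminus\Omega)$. For $0<s\leq r_0$, the set $\{\delta\geq s\}$ is closed and convex, and it contains $(1-s/r_0)\Omega$. In particular $|\Omega\cap\{\delta\leq s\}|\leq Cs$ for all $s>0$. Define
\[
 P=\int_{\Omega\cap\{\delta\leq2D\}}D\,dy<\infty.
\]
For $x\in\partial\Omega$ and $0\leq s\leq D(x)/(2R)\leq\frac12$, the point $y=(1-s)x$ satisfies $D(y)\geq D(x)/2\geq\delta(y)$. In these coordinates $dy=(1-s)^{d-1}\,x\cdot\mathbf n\,d\mathcal H^{d-1}\,ds$. The boundary integral is thus at most $CP$, and it suffices to prove that $P\leq Cw^2$.

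\emph{A cutoff near the boundary.} Let $h\geq K_0w$, and let $Y$ be a maximal $h$-separated subset of
\[
 E_h=\Omega\cap\{h\leq D\leq2h,\ \delta\leq2D\}.
\]
On the corresponding set $G$, we have $\delta\leq9h/2$ and $D\leq5h/2$, hence $\delta\circ p\leq7h$. We claim that some cutoff with $\chi\circ t=1$ on $G$ satisfies
\begin{equation}\label{eq:layer}
 \mu_\chi+\lambda\int|\chi'|^2\leq C(h+P/h).
\end{equation}
If $8h>r_0$, take $\chi=1$. Otherwise, let $Z=Z_{\{\delta\geq8h\}}$ and $\chi=\min(1,|Z\circ\gamma|/h)$. Then $\chi\circ t=1$ on $G$, and $|Z|\leq Ch$ on $\Omega$.

Set $E=\Omega\cap\{\delta\circ p\leq9h\}$. We have $\mu_\chi\leq\mu(E)$ and, by \eqref{eq:firm} and \eqref{eq:EL},
\[
 \lambda\int|\chi'|^2\leq\frac\lambda{h^2}\,\cL(Z\circ\gamma)=\frac1{h^2}\,\cF(Z\circ\gamma)\leq\frac Ch\int_ED\,dy.
\]
A point of $E$ satisfies $\delta\leq9h+D$. So either $D\leq9h$ and $\delta\leq18h$, or $D>9h$ and $\delta\leq2D$. Hence $\int_E(1+D/h)\,dy\leq C(h+P/h)$, which proves \eqref{eq:layer}.

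\emph{Summing over the scales.} By Proposition~\ref{prop:count} and \eqref{eq:layer},
\[
 \int_{E_h}D\,dy\leq C\,\#Y\cdot h^{d+1}\leq C(w/h)^{2+2/d}(h^2+P).
\]
Let $K\geq\max(K_0,1)$. The region $\{D\leq Kw\}$ contributes at most $CK^2w^2$ to $P$. Summing the last estimate over $h=2^jKw$, $j\geq0$, gives
\[
 P\leq CK^2w^2+CK^{-2}P,
\]
with $C$ independent of $K$. A large constant $K$ yields $P\leq Cw^2$.
\end{proof}

\subsection{The Wasserstein error in every dimension}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants may now depend on $H$ and $\alpha$. Let
\[
 \tilde\rho(y)=\inf_{x\in\Omega}\big(\rho(x)+Hw^{\alpha-1}|x-y|\big).
\]
This function is positive and $Hw^{\alpha-1}$-Lipschitz. Since $r^\alpha\leq w^\alpha+w^{\alpha-1}r$ for $r>0$, we also have $0\leq\rho-\tilde\rho\leq Hw^\alpha$ on $\Omega$.

Replace $\rho$ by $\tilde\rho$ in \eqref{eq:virial} and apply the divergence theorem:
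\[
 \lambda L\leq Cw^\alpha\int_\Omega D\,dy+\frac12\int_{\partial\Omega}D^2\tilde\rho\;x\cdot\mathbf n\,d\mathcal H^{d-1}-\frac12\int_\Omega D^2\,y\cdot\nabla\tilde\rho\,dy-\frac d2\int_\Omega D^2\tilde\rho\,dy.
\]
The last term is nonpositive, and $x\cdot\mathbf n\geq0$. Corollary~\ref{cor:bulk} and Proposition~\ref{prop:boundary} give
\begin{equation}\label{eq:final}
 \lambda L=w^{d+1}L\leq C(w^2+w^{1+\alpha}).
\end{equation}
If $L\geq1$, then \eqref{eq:virial} shows that $w^{d+1}\leq R^2$, so $w^2\leq Cw^{1+\alpha}$. Hence $w\leq CL^{-1/(d-\alpha)}$, and Corollary~\ref{cor:bulk} gives the bound on $e(\gamma)$. The last statement of the theorem follows from \eqref{eq:lower}.
\end{proof}

\subsection{The largest hole in dimensions 2 and 3}

To exclude a single large hole, we need a cutoff supported near it. Each passage of the curve near the hole adds about $\lambda/h$ to the cost of such a cutoff, and there may be many passages. When $d\leq3$, stability implies that a bounded number of them suffices.

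\begin{proposition}\label{prop:largest}
If $d\in\{2,3\}$, then $\max_\Omega D\leq Cw$.
\end{proposition}

\begin{proof}
Let $h=\max_\Omega D=D(y_0)$ and $G=G(y_0)$. We may assume that $h/w$ exceeds a large constant.

\emph{Passages.} Let $O_j$ be those connected components of $\{t\in[0,\ell]:|\gamma(t)-y_0|<3h\}$ whose image meets $B(y_0,2h)$. Each has length at least $\min(h,\ell)$, so there are finitely many. Define
\[
 \chi_j(t)=\min\big(1,\dist(t,[0,\ell]\setminus O_j)/h\big),
\]
with $\chi_j=1$ if $O_j=[0,\ell]$. Then $\{\chi_j>0\}=O_j$ and $\int|\chi_j'|^2\leq2/h$. For $y\in G$ we have $p(y)\in B(y_0,2h)$, so $\chi_j(t(y))=1$ for exactly one $j$. The cells $U_j=\cC(O_j)$ are disjoint and lie in $B(y_0,4h)$. Their normalized volumes $\beta_j=|U_j|/h^d$ therefore satisfy $\sum_j\beta_j\leq C$.

\emph{Passages with small cells.} Let $m_*\leq1$ be a small constant. For $m=2^{-i}m_*$, $i\geq0$, let
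\[
 \mathcal J_m=\{j:m/2<\beta_j\leq m\},\qquad\sigma_m=\sum_{j\in\mathcal J_m}\beta_j,\qquad S_m=G\cap\bigcup_{j\in\mathcal J_m}U_j.
\]
Define $a$ by $(a/h)^{d-1}=Km$. By \eqref{eq:rays}, $|U_j\cap B(y,a)|\leq Ca^d/K$ for $y\in G$ and $j\in\mathcal J_m$, provided that $a\leq\theta h$. Fix the constant $K$ so that condition (iii) of Proposition~\ref{prop:pieces} holds, and take $m_*$ small enough that $a\leq\theta h$.

Apply that proposition to $(\chi_j)_{j\in\mathcal J_m}$ and $S_m$, with $M_0=Ca^2$. We have $\#\mathcal J_m\leq2\sigma_m/m$. Since $d\leq3$, we also have $a^2/h^2=(Km)^{2/(d-1)}\leq Cm$. Therefore
\[
 |S_m|\leq8mh^d+Cm\Big(\sigma_mh^d+\frac{\sigma_m}m\,\frac\lambda h\Big)
 \leq\Big(8m+C\sigma_m\big(m+(w/h)^{d+1}\big)\Big)h^d.
\]
Summing over $m$ gives $\sum_m|S_m|\leq C\big(m_*+(w/h)^{d+1}\big)h^d$. This is at most $|G|/2$ when $m_*$ is a small enough constant and $h/w$ is large.

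\emph{Passages with large cells.} Let $\chi$ be the sum of the $\chi_j$ with $\beta_j>m_*$. It has at most $C/m_*$ terms, and $\chi\circ t=1$ on at least half of $G$. Moreover
\[
 \mu_\chi\leq\rho_+|B(y_0,5h)|\leq Ch^d,\qquad\lambda\int|\chi'|^2\leq C\lambda/h\leq Ch^d.
\]
Proposition~\ref{prop:count} with $Y=\{y_0\}$ gives $1\leq C(w/h)^{2+2/d}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
The distribution $\operatorname{div}(y\rho)$ on $\R^d$ is a measure supported in $\Omega$, of total mass at most $d+RH$. Integrate by parts in \eqref{eq:virial}, which is justified by mollifying the locally Lipschitz function $D^2$. By Proposition~\ref{prop:largest},
\[
 w^{d+1}L\leq\tfrac12(d+RH)\max_\Omega D^2\leq Cw^2.
\]
Hence $\max_\Omega D\leq Cw\leq CL^{-1/(d-1)}$.
\end{proof}

\section{Links with other models}\label{sec:links}

\subsection{Penalized principal curves}

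The works \cite{LS,KS} penalize the length instead of constraining it. Local minimizers are again understood for the Lipschitz norm.

\begin{corollary}\label{cor:pen}
Under Assumption~\ref{ass}, let $\rho$ be Lipschitz and $0<\lambda\leq1$. Every nonconstant local minimizer $\gamma$ of $F+\lambda\Len$ satisfies
\[
 F(\gamma)+\lambda\Len(\gamma)\leq C\lambda^{2/(d+1)}\leq C'\inf(F+\lambda\Len),
\]
where $C$ and $C'$ depend only on $\Omega$, $\rho_\pm$ and the Lipschitz constant of $\rho$.
\end{corollary}

\begin{proof}
The curve is a local minimizer of \eqref{eq:main} with $L=\Len(\gamma)$. Applying \eqref{eq:expand} to $\pm\eps v$ shows that its tension is the given $\lambda$. The first inequality then follows from Corollary~\ref{cor:bulk} and from \eqref{eq:final} with $\alpha=1$, which hold for all $L>0$.

For the second, let $L_0=\lambda^{-(d-1)/(d+1)}\geq1$. A curve longer than $L_0$ has $\lambda\Len\geq\lambda^{2/(d+1)}$. Any other curve has $F\geq c\lambda^{2/(d+1)}$ by \eqref{eq:lower}.
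\end{proof}

\subsection{Discrete curves with free weights}

Numerical methods represent the curve by points $\bx=(x_1,\dots,x_n)$, $n\geq2$. Let $e(\bx)$ be the $W_2$ distance from $\mu$ to the set of probability measures supported on these points.

\begin{theorem}\label{thm:discrete}
Under the hypotheses of Theorem~\ref{thm:main}, let $\bx\in(\R^d)^n$ be a local minimizer of $e$ subject to $\sum_i|x_{i+1}-x_i|\leq L$, with $L\geq1$. Let $\tau=\max_i|x_{i+1}-x_i|$. Then
\[
 e(\bx)\leq C\big(L^{-1/(d-\alpha)}+\tau^{1/5}\big),\qquad C=C(\Omega,\rho_\pm,H,\alpha).
\]
\end{theorem}

\begin{proof}
The points do not all coincide, since moving one of them would then decrease $e$. Let $\gamma$ be the polygon through them, parameterized by arc length. Let $\Gamma$ now denote the set of vertices, and restrict the minimum defining $t(y)$ to their parameters. Moving the vertices by the values of a Lipschitz function $v$ produces a polygon of length at most $\Len(\gamma+v)$. Hence Propositions~\ref{prop:first} to~\ref{prop:pieces} and Lemma~\ref{lem:hole} hold with the same proofs.

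Connectedness of $\Gamma$ was used only in Lemma~\ref{lem:thin}, to choose $x$. That lemma is trivial if $I$ contains no vertex parameter, so let $t_0\in I$ be one. Following the polygon from $\gamma(t_0)$, we find a vertex $x$ at a distance $r\in[2b,2b+\tau]$ from it. The same computation gives $\int_{\cC(I)}g\,d\mu\leq C(r\lambda+r^2\mu(\cC(I)))$, and the slopes are at least $r/2$. Taking $N=\cC(I)\cap\{g>r\eta\}$ proves the lemma with $b+\tau$ in place of $b$ in the bound on $|N|$.

Set $w=\max(\lambda^{1/(d+1)},\tau^{1/5})$. In the proof of Proposition~\ref{prop:count} we have $w\leq h\leq R$ and $3+3/d\leq5$, so $a^3/h^2\geq cw^5\geq c\tau$. The final bound in \eqref{eq:N} is therefore unchanged, and so is the proposition. Thus $e(\bx)\leq Cw$. If $w=\tau^{1/5}$, we are done. Otherwise $\lambda=w^{d+1}>0$ and $\ell=L$, and Proposition~\ref{prop:boundary} and the proof of Theorem~\ref{thm:main} apply as written.
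\end{proof}

\subsection{Discrete curves with equal weights}

The other choice of weights in \cite{GKLW} is the uniform one. With their discrete speed constraint, the problem is
\begin{equation}\label{eq:equal}
 \min\Big\{F_n(\bx):=\tfrac12W_2^2\Big(\frac1n\sum_{i=1}^n\delta_{x_i},\mu\Big)\ :\ |x_{i+1}-x_i|\leq\tau\text{ for }1\leq i<n\Big\}.
\end{equation}
No analogue of the case $\alpha=0$ of Theorem~\ref{thm:discrete} holds for this problem.

\begin{proposition}\label{prop:counter}
Let $\Omega=[-\frac12,\frac12]^2$, $k\geq2$, $n=2k^2$ and $\tau=1/(2k)$. There is a density, depending on $k$ and with values in $[\frac1{20},2]$, for which \eqref{eq:equal} has a strict local minimizer with $W_2$ error at least $1/8$, while the optimal error is $O(1/k)$.
\end{proposition}

\begin{proof}
\emph{Construction.} Cut $\Omega$ into $n$ rectangles $E_i$ of width $1/k$ and height $1/(2k)$, with centers $b_i$. Number them row by row, alternating directions. Let $\rho=39/20$ on the concentric homothetic copy of $E_i$ of half its area, and $\rho=1/20$ elsewhere. Each $E_i$ has mass $1/n$ and barycenter $b_i$.

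Let $T=\operatorname{diag}(\frac12,1)$ and $x_i=Tb_i$. Then $|x_i-x_j|=\tau$ whenever $E_i$ and $E_j$ share a side, so $\bx$ is admissible. Among the affine functions
\[
 l_j(y)=x_j\cdot y-\tfrac12b_j\cdot Tb_j=\tfrac12y\cdot Ty-\tfrac12(y-b_j)\cdot T(y-b_j),
\]
the largest on $E_i$ is $l_i$. Sending $E_i$ to $x_i$ is therefore optimal, and
\[
 2F_n(\bx)\geq\frac1n\sum_i|x_i-b_i|^2=\frac{1-k^{-2}}{48}\geq\frac1{64}.
\]

\emph{Local minimality.} Let $\bx+\mathbf v$ be admissible, and set $\tilde l_j(y)=l_j(y)+v_j\cdot(y-b_j)$. Then
\[
 \tfrac12|y-x_j-v_j|^2=\tfrac12|y|^2+\tfrac12|x_j+v_j|^2-\tfrac12b_j\cdot Tb_j-v_j\cdot b_j-\tilde l_j(y).
\]
Bound $\tilde l_j$ by $\max_{j'}\tilde l_{j'}$ and integrate against any transport plan. The resulting lower bound is exact for $\mathbf v=0$, and $\int_{E_i}(\tilde l_i-l_i)\,d\mu=0$. Hence
\[
 F_n(\bx+\mathbf v)-F_n(\bx)\geq\frac1n\sum_i(x_i-b_i)\cdot v_i+\frac{|\mathbf v|^2}{4k^2}-X,\qquad X=\sum_i\int_{E_i}\big(\max_j\tilde l_j-\tilde l_i\big)\,d\mu.
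\]

Writing a superscript $1$ for first coordinates, the linear term is $-\frac1{2n}\sum_ib_i^1v_i^1$. Along each row, read from left to right, the $b_i^1$ increase and sum to zero, while admissibility forces the $v_i^1$ to be nonincreasing. The linear term is thus nonnegative, by Chebyshev's sum inequality.

Now fix $k$ and let $\mathbf v\to0$. The integrand of $X$ is $O(|\mathbf v|)$ and vanishes outside an $O(|\mathbf v|)$-neighborhood of the interior sides, in which $\rho=1/20$. Neighborhoods of the corners contribute $O(|\mathbf v|^3)$. Elsewhere, at distance $s$ from the side common to $E_i$ and $E_j$, the integrand is at most $\big(0.6(|v_i|+|v_j|)/k-\tau s\big)_+$, because the half-diagonal of a rectangle is less than $0.6/k$. Each rectangle has perimeter $3/k$, so
\[
 X\leq\frac1{20}\cdot\frac1\tau\cdot\frac{0.72}{k^2}\cdot\frac3k\,|\mathbf v|^2+O(|\mathbf v|^3)=\frac{0.216}{k^2}\,|\mathbf v|^2+O(|\mathbf v|^3).
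\]
Since $0.216<1/4$, the configuration $\bx$ is a strict local minimizer.

\emph{A good competitor.} Take the centers of the transposed grid, which has $k$ rows of $2k$ rectangles, again numbered in alternating directions. Multiply their first coordinates by $\sqrt{1-k^{-2}}$, and replace the second coordinate of the $i$-th point by $i/n-\frac12$. Each point moves by $O(1/k)$, and the squared distances between consecutive points are at most $(1-k^{-2})\tau^2+n^{-2}=\tau^2$. Both the uniform measure on these points and $\mu$ are within $O(1/k)$ of the Lebesgue measure on $\Omega$ for the $W_2$ distance. The optimal error is therefore $O(1/k)$.
\end{proof}

\begin{remark}[Open cases]
Problem \eqref{eq:equal} differs from that of Theorem~\ref{thm:discrete} both in the weights and in having one constraint per edge, and the density above oscillates at the scale of the mesh. We do not know whether bad local minimizers exist with equal weights for a fixed smooth density, or with free weights and one constraint per edge. We also do not know whether Theorem~\ref{thm:sup} holds for $d\geq4$.
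\end{remark}

\begin{thebibliography}{99}

\bibitem{BOS} G.~Buttazzo, E.~Oudet, and E.~Stepanov. Optimal transportation problems with free Dirichlet regions. In \emph{Variational Methods for Discontinuous Structures}. Birkh\"auser, 2002.

\bibitem{CCKW} N.~Chauffert, P.~Ciuciu, J.~Kahn, and P.~Weiss. A projection method on measures sets. \emph{Constr. Approx.}, 45, 2017.

\bibitem{GKL} F.~de Gournay, J.~Kahn, and L.~Lebrat. Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. \emph{Numer. Math.}, 141, 2019.

\bibitem{GKLW} F.~de Gournay, J.~Kahn, L.~Lebrat, and P.~Weiss. Optimal transport approximation of 2-dimensional measures. arXiv:1804.08356, 2018.

\bibitem{DF} S.~Delattre and A.~Fischer. On principal curves with a length constraint. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56, 2020.

\bibitem{DFG} Q.~Du, V.~Faber, and M.~Gunzburger. Centroidal Voronoi tessellations: applications and algorithms. \emph{SIAM Rev.}, 41, 1999.

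\bibitem{DS} T.~Duchamp and W.~Stuetzle. Extremal properties of principal curves in the plane. \emph{Ann. Statist.}, 24, 1996.

\bibitem{EGNS} M.~Ehler, M.~Gr\"af, S.~Neumayer, and G.~Steidl. Curve based approximation of measures on manifolds by discrepancy minimization. \emph{Found. Comput. Math.}, 21, 2021.

\bibitem{HS} T.~Hastie and W.~Stuetzle. Principal curves. \emph{J. Amer. Statist. Assoc.}, 84, 1989.

\bibitem{KKLZ} B.~K\'egl, A.~Krzy\.zak, T.~Linder, and K.~Zeger. Learning and design of principal curves. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 22, 2000.

\bibitem{KS} S.~Kirov and D.~Slep\v{c}ev. Multiple penalized principal curves: analysis and computation. \emph{J. Math. Imaging Vision}, 59, 2017.

\bibitem{LS} X.~Y. Lu and D.~Slep\v{c}ev. Average-distance problem for parameterized curves. \emph{ESAIM Control Optim. Calc. Var.}, 22, 2016.

\bibitem{MSS} Q.~M\'erigot, F.~Santambrogio, and C.~Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. arXiv:2106.07911, 2021.

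\bibitem{MT} S.~Mosconi and P.~Tilli. $\Gamma$-convergence for the irrigation problem. \emph{J. Convex Anal.}, 12, 2005.

\bibitem{PCP} L.~Portales, E.~Cazelles, and E.~Pauwels. On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744, 2024.

\bibitem{QZC} W.~Qian, Y.~Zhang, and Y.~Chen. Structures of spurious local minima in $k$-means. arXiv:2002.06694, 2020.

\end{thebibliography}

\end{document}
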